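# SHARP APPROXIMATION LIMITS OF LABEL-LIPSCHITZ cGAN GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent generalization bound for conditional GANs with **Vicinal Estimation (VE)** assumes that the true and generated conditional distributions are Lipschitz in the label, and proposes to secure the second assumption by bounding the Lipschitz constant of the generator. We determine what this costs. Let labels and outputs range over unit cubes of dimensions $d_x$ and $d_y$, with $k=\min\{d_x,d_y\}\ge2$, and let the target be 1-Lipschitz in Wasserstein-2 distance. For generators that are $\Lambda$-Lipschitz in the label in mean square, $\Lambda\ge1$, the best achievable error is $\min\{\sqrt k,\,k/\Lambda\}$ up to universal constants, in the worst case over targets and label distributions. One smooth target with uniform labels already forces the order $1/\Lambda$. The dependence on $k$ is forced by a target built from *locally testable codes*. When $d_x\le d_y$, the optimum is attained by a generator whose output is a vicinal estimate with a *heavy-tailed* vicinity.

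## 1 INTRODUCTION

A **conditional GAN (cGAN)** represents a family of distributions $p_g(\cdot|x)$ by a single map $G(Z,x)$ of a latent variable and a label. With continuous labels, information has to be shared between nearby labels. The paper *Improved Generalization of cGAN using Vicinal Estimation* (Anonymous), called VE-cGAN below, does this by averaging over a vicinity of each label. It states a Wasserstein-2 error of order $N^{-1/(6+2d_x)}$ from $N$ samples. The exponent does not involve the output dimension.

That bound makes two demands on the generator. It must be rich enough to follow the training flow, and $p_g$ must be Lipschitz in the label. For the latter, VE-cGAN recommends making $G$ itself Lipschitz, for instance by spectral normalization. These demands can conflict. Lipschitz continuity of the distributions says that each *pair* of nearby labels has a good coupling, whereas a Lipschitz generator is one coupling that is good for *all* pairs. Two facts are known:

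- With a scalar label there is no conflict, because every Lipschitz curve of distributions is generated by a random curve with the same mean-square constant (Lisini, 2007).
- With two label dimensions, an exact representation of this kind can fail to exist (Lavenant, 2019).

Learning does not require an exact representation, so the relevant question is how much error a given Lipschitz budget forces. In this work we answer it in every dimension. On unit cubes with $k=\min\{d_x,d_y\}\ge2$, the worst-case error of the best mean-square $\Lambda$-Lipschitz generator for a 1-Lipschitz target is

$$\mathcal E(\Lambda)\asymp\min\{\sqrt k,\ k/\Lambda\}\qquad(\Lambda\ge1),\tag{1}$$

with universal constants. The lower bound holds for any sample size, architecture and training method, and for targets that satisfy the assumptions of VE-cGAN. In particular, when $k\ge2$, a fixed Lipschitz budget cannot give a vanishing error over this class of targets.

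Sections 2 and 3 give the background and definitions. Section 4 constructs the optimal generators, and section 5 gives the lower bounds. Section 6 applies them to VE-cGAN, and section 7 lists open questions. All proofs are in Appendix A.

## 2 RELATED WORKS

**Representing families of distributions:** The counterexample of Lavenant (2019, Section 5) is the two-valued complex square root. Our low-dimensional example is a smoothed version of it, to which we add a sharp quantitative bound. Wang et al. (2026) use Lie brackets of optimal velocity fields to bound from below the excess action of exact couplings. We allow approximation and also track the dimension.

**Simultaneous couplings:** The closest work is Li & Anantharam (2019). They couple all distributions on $\mathbb R^d$ at once, with optimal loss of order $d^{q/2}$ for the cost $|y-y'|^q$, $0<q<1$. They also show that no finite loss is possible when $q\ge1$ and $d\ge2$. On a cube, their theorem gives exact generators of every mean-square Hölder exponent below $1/2$. Our sequence of Poisson races is adapted from their sequential Poisson functional representation. The additional step is to retreat to a coarser scale when a race is close, which removes the jumps and gives a Lipschitz generator.

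**Lipschitz generators and statistical rates:** Salmona et al. (2022) show that multimodal targets require a large Lipschitz constant in the *latent* variable. We impose no regularity in that variable. Park et al. (2026) study minimax rates for conditional generation. The error studied here persists with infinite data.

**Codes and isoperimetry:** Applying isoperimetry to a hypercube modulo a code is an idea of Khot & Vishnoi (2005) and Khot & Naor (2006). Gopalan et al. (2014) relate local testability to metric embeddings of such quotients. We combine these ideas with the codes of Dinur et al. (2022) and an extension argument that fills the whole label cube.

## 3 PROBLEM SETUP

Let $\mathcal X=[0,1]^{d_x}$, $\mathcal Y=[0,1]^{d_y}$ and $k=\min\{d_x,d_y\}$. We write $|\cdot|$ for the Euclidean norm and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$.

A **target** is a family of probability measures $p_r(\cdot|x)$ on $\mathcal Y$. It is **$L$-label Lipschitz** if
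$$W_2(p_r(\cdot|x),p_r(\cdot|x'))\le L|x-x'|\quad\text{for all }x,x'\in\mathcal X.$$
A label outside $\mathcal X$ is replaced by its nearest point in $\mathcal X$, which preserves this inequality.

A **generator** is a measurable map $G(Z,x)\in\mathcal Y$, where $Z$ lies in a standard probability space. Any such $Z$ can be obtained measurably from a Gaussian. We abbreviate $G(Z,x)$ to $G(x)$, call its law $p_g(\cdot|x)$, and say that $G$ is **exact** if $p_g=p_r$. Put

$$\omega_G(h)=\sup_{|x-x'|\le h}\|G(x)-G(x')\|_2,\qquad \mathrm{Lip}(G)=\sup_{h>0}\frac{\omega_G(h)}h .$$

If $G(z,\cdot)$ is $\Lambda$-Lipschitz for every $z$, as with spectral normalization, then $\mathrm{Lip}(G)\le\Lambda$. This in turn makes $p_g$ $\Lambda$-label Lipschitz.

For a label distribution $\rho$, we use the error of VE-cGAN and its best worst-case value:

$$\mathrm{err}_\rho(G)=\mathbb E_{x\sim\rho}W_2(p_g(\cdot|x),p_r(\cdot|x)),\qquad \mathcal E(\Lambda)=\sup_{p_r,\rho}\ \inf_{\mathrm{Lip}(G)\le\Lambda}\mathrm{err}_\rho(G).$$

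The supremum is over 1-label Lipschitz targets and all label distributions.

A **vicinity** is a family of distributions $\tilde q_{x'}$ on labels. It defines the **vicinal estimate**
$$\tilde p_r(\cdot|x')=\int p_r(\cdot|x)\,\tilde q_{x'}(dx).$$
Its **width** is $w=\sup_{x'}(\int|x-x'|^2\tilde q_{x'}(dx))^{1/2}$. Mixing optimal couplings shows, as in Lemma 1 of VE-cGAN, that

$$W_2(\tilde p_r(\cdot|x'),p_r(\cdot|x'))\le Lw.\tag{2}$$

VE-cGAN also needs bounded norm in its space $\mathcal H$. This consists of the functions $y\mapsto\mathbb E[A(v,b)(v\cdot y+b)_+]$, where $(v,b)$ is uniform on the unit $\ell^1$ ball. The norm is the least $L^2$ norm of such an $A$. We call a target **admissible** if it is 1-label Lipschitz and has densities with $\sup_x\|p_r(\cdot|x)\|_{\mathcal H}<\infty$.

We use the following form of the theorem of Lisini (2007). If $(\mu_t)_{t\in[0,1]}$ is an $\ell$-Lipschitz curve of distributions on $\mathcal Y$ in $W_2$, then there is a continuous process $Y_t\sim\mu_t$ with $\|Y_t-Y_s\|_2\le\ell|t-s|$. Hence $\mathcal E(\Lambda)=0$ for $\Lambda\ge1$ when $d_x=1$. The quantile coupling gives the same conclusion when $d_y=1$.

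## 4 HEAVY-TAILED VICINAL ESTIMATION

We first map all distributions on a cube $[0,1]^d$ into one random tree. Let $r_j=2^{-j}$ and let $o$ be the center of the cube. Define the $C^1$ densities

$$\phi(u)=\prod_{l=1}^d\cos^2(\pi u_l/2)\,\mathbf 1_{\{|u_l|\le1\}},\qquad \phi_j(u)=r_j^{-d}\phi(u/r_j).$$

For a distribution $\mu$ on the cube, put

$$f_j^\mu(u_1,\dots,u_j)=\int\prod_{i\le j}\phi_i(u_i-a)\,\mu(da),\qquad f_0^\mu=1.$$

This is the density of $(A+r_iU_i)_{i\le j}$, where $A\sim\mu$ and $U_i\sim\phi$ are independent.

Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes of unit intensity on $[-1,2]^d\times(0,\infty)$. The first coordinate of a point is its *mark*. The same processes are used for every $\mu$.

The **tree** $\mathcal T$ has as vertices the finite sequences $(u_1,\dots,u_j)$ in which $u_i$ is a mark of $\Pi_i$ and $|u_i-u_{i-1}|_\infty\le3r_i$, with $u_0=o$. The root is the empty sequence. A vertex of level $j$ has height $r_j$ and is joined to its parent by an edge of length $r_j$. Its position is $u_j$, and positions are interpolated linearly along edges. Thus the position map $\mathrm{pos}:\mathcal T\to\mathbb R^d$ is $3\sqrt d$-Lipschitz for the path metric $d_{\mathcal T}$.

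> **Algorithm 1** The point $\Phi_\theta(\mu)\in\mathcal T$
>
> **Input:** $\mu$ and $\theta>0$. Set $\theta_j=2^j\theta$, and let $J$ be the least positive integer with $4^{-J}\le\theta$.
>
> 1. For $j=1,2,\dots$, give each $(u,\tau)\in\Pi_j$ the bid $f_j^\mu(\xi_1,\dots,\xi_{j-1},u)/\tau$. The *winner* $\xi_j$ is the mark with the highest bid, with ties resolved by the smaller $\tau$. The *margin* $M_j$ is the logarithm of the ratio of the two highest bids.
> 2. Set $S=\max\big\{r_J,\ \max_{j\le J}r_{j-1}(1-M_j/\theta_j)\big\}$.
>
> **Output:** the point at height $S$ on the branch $(\xi_1,\xi_2,\dots)$.

When the race at level $j$ is tied, the output lies at or above the parent vertex. A change of winner therefore causes no jump.

**Lemma 1.** *For all $\theta>0$ and distributions $\mu,\nu$ on $[0,1]^d$:*

*(a) The winners have the law of $(A+r_jU_j)_{j\ge1}$. They converge to a point $A(\mu)\sim\mu$, and $|\mathrm{pos}\,\Phi_\theta(\mu)-A(\mu)|_\infty\le S$.*

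*(b) $S$ is independent of the winners, and its law does not depend on $\mu$. Moreover $\mathbb ES^2\le5\theta$, and $\mathbb P(S>s)\le4\theta/s$ for $s\ge\sqrt\theta$.*

*(c) $\|d_{\mathcal T}(\Phi_\theta(\mu),\Phi_\theta(\nu))\|_2\le11\,\theta^{-1/2}\,W_2(\mu,\nu)$.*

### 4.1 Generators from the Tree

The construction can be applied in output space, with $\mu=p_r(\cdot|x)$. It can also be applied in label space, with $\mu=\delta_x$. In the second case we transport a sample down the tree, which is consistent because a tree has no cycles.

**Theorem 1 (Upper Bound).** *Let $p_r$ be $L$-label Lipschitz and let $L,\Lambda>0$.*

*(a) There is a generator with $\mathrm{Lip}(G)\le\Lambda$ for which $p_g$ is $L$-label Lipschitz and equals a vicinal estimate of $p_r$ of width at most $74d_xL/\Lambda$. Its error at every label is at most $74d_xL^2/\Lambda$. With $\theta=d_x(33L/\Lambda)^2$, the vicinity satisfies*
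$$\tilde q_{x'}\{|x-x'|_\infty>s\}\le4\theta/s\qquad(s\ge\sqrt\theta).$$

*(b) There is a generator with $\mathrm{Lip}(G)\le\Lambda$ whose error at every label is at most $74d_yL/\Lambda$.*

*(c) If $L=1$, there is an exact generator with $\omega_G(h)\le47\sqrt{kh}$ for all $h>0$.*

## 5 ANALYSIS ON APPROXIMATION ERROR

Both lower bounds force a generated sample to move between separated modes as the label changes. The next lemma bounds how often this can happen. For a nonnegative 1-Lipschitz function $g$ on a Euclidean space, let $d_g(u,v)$ be the infimum of $\int g\,ds$ over polygonal paths from $u$ to $v$.

**Lemma 2.** *Let $(V_t)_{t\in[0,1]}$ be square-integrable random vectors.*

*(a) If $\|V_t-V_s\|_2\le\lambda|t-s|$ for all $s,t$, then $\mathbb E\,d_g(V_0,V_1)\le\lambda\int_0^1\|g(V_t)\|_2\,dt$.*

*(b) If $g(V_t)=0$ almost surely for each $t$, then for every integer $T\ge1$,*
$$\mathbb E\,d_g(V_0,V_1)\le\sum_{i<T}\|V_{(i+1)/T}-V_{i/T}\|_2^2.$$

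Our first target has two modes that exchange places when the label travels around a circle. Identify the first two centered coordinates with complex numbers:
$$z(x)=(x_1-\tfrac12)+i(x_2-\tfrac12),\qquad v(y)=(y_1-\tfrac12)+i(y_2-\tfrac12).$$
Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1/20]$, $\chi=1$ on $[1/5,\infty)$ and $|\chi'|\le8$. Let $\varphi$ be a smooth planar density supported in the disc of radius $1/32$ about zero. Set

$$\zeta(x)=\tfrac18\chi(|z|)\sqrt{z/|z|},\qquad p_r(y|x)=\tfrac12\varphi(v(y)-\zeta(x))+\tfrac12\varphi(v(y)+\zeta(x)),\tag{3}$$

with $\zeta=0$ at $z=0$. The density does not depend on the choice of square root.

**Theorem 2 (A Smooth Target).** *Let $k\ge2$. The target (3) is admissible and is $C^\infty$ in $(x,y)$.*

*(a) If $\rho$ is uniform on $\mathcal X$ and $\mathrm{Lip}(G)\le\Lambda$, then $\mathrm{err}_\rho(G)\ge\dfrac1{2048(1+\Lambda)}$.*

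*(b) Every exact generator satisfies $\liminf_{h\to0}\omega_G(h)^2/h\ge1/(256\pi)$.*

*(c) Given a vicinity, put $\tau=\sup_{x'}\tilde q_{x'}\{|z(x)-z(x')|>1/8\}$. Every generator of $\tilde p_r$ satisfies $1+\mathrm{Lip}(G)\ge1/(64\sqrt\tau)$. If $\tau=0$, it satisfies $\mathrm{Lip}(G)=\infty$.*

The sharp dependence on dimension needs exponentially many modes that are far apart. In our second target the label is the syndrome of a binary word, and the output is a random word with that syndrome, slightly smoothed.

Three properties of the code are used. Local testability makes this target Lipschitz. Large distance lets us extend it to all real labels. Positive rate forces any choice of one word per syndrome to jump often.

**Theorem 3 (A Target from Codes).** *There are universal constants $c>0$ and $k_0$ with the following property. Whenever $k\ge k_0$, there are an admissible target and a label distribution $\rho$ such that:*

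*(a) Every $G$ with $\mathrm{Lip}(G)\le\Lambda$ has $\mathrm{err}_\rho(G)\ge c\min\{\sqrt k,k/\Lambda\}$.*

*(b) Every exact generator satisfies $\liminf_{h\to0}\omega_G(h)^2/h\ge ck$.*

Together these results give (1).

**Theorem 4 (Sharp Approximation Error).** *There is a universal $c>0$ such that, whenever $k\ge2$ and $\Lambda\ge1$,*
$$c\min\{\sqrt k,k/\Lambda\}\le\mathcal E(\Lambda)\le74\min\{\sqrt k,k/\Lambda\}.$$
*The modulus $\sqrt{kh}$ in Theorem 1(c) is also optimal, up to a universal factor, as $h\to0$. Both lower bounds hold for admissible targets.*

Three points help in reading the theorem:

- Once $d_y\ge d_x$, the order of the error no longer depends on $d_y$. In this respect the independence of output dimension sought by VE-cGAN survives.
- The lower bounds cover spectrally normalized networks. The generators of Theorem 1 are Lipschitz in mean square and need not be realizable by such networks.
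- By (2) and Theorem 4, the trade-off between width and $\mathrm{Lip}(G)$ in Theorem 1(a) is optimal over all vicinities, up to a universal factor, when $L=1$, $2\le d_x\le d_y$ and $\Lambda\ge\sqrt{d_x}$.

## 6 CONSEQUENCES FOR VE-cGAN

Throughout this section $k\ge2$, the target is (3), and labels are uniform. Write $h=\|\tilde q\|_\infty^{-1/d_x}$. For fixed constants $c_1,c_2>0$, the bound in Theorem 5 of VE-cGAN has the form

$$B=c_1h^{-d_x/3}N^{-1/6}+c_2(1+L_g)h,\tag{4}$$

where $L_g$ is a label Lipschitz constant of $p_g$.

**Corollary 1.** *A trained generator with error $O(N^{-1/(6+2d_x)})$ must have $\mathrm{Lip}(G)\gtrsim N^{1/(6+2d_x)}$ for large $N$. Suppose further that a method outputs generators with $\mathrm{Lip}(G)\le\Lambda_N$, and that its error is at most (4), with $L_g=\Lambda_N$, with positive probability. Then, for any choice of $h$ and $\Lambda_N$,*
$$B\gtrsim N^{-1/(6+4d_x)}.$$

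Thus the advertised exponent cannot be obtained from (4) by certifying $L_g$ through the generator. This does not contradict a theorem that assumes only that $p_g$ is label Lipschitz. Indeed, Theorem 1(a) keeps $L_g\le1$ while $\mathrm{Lip}(G)$ grows.

The choice of vicinity matters as well. VE-cGAN proposes box and Gaussian vicinities, following Ding et al. (2023). For either one, its vicinal generator has the form $G(Z,x'+\xi)$ with independent noise $\xi$, so its constant is at most $\mathrm{Lip}(G)$. Table 1 follows from Theorems 2(c) and 1(a).

**Table 1:** Least $\mathrm{Lip}(G)$ needed to generate the vicinal estimate of (3) exactly.

| Vicinity | Least $\mathrm{Lip}(G)$ |
|---|---|
| Box of half-width $\kappa\le1/12$ | $\infty$ |
| Gaussian $\mathcal N(x',\sigma^2I)$ | at least $\frac1{64}e^{1/(256\sigma^2)}-1$ |
| Heavy-tailed (Theorem 1), width at most $w$ | at most $74d_x/w$ |

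## 7 CONCLUSIONS AND FUTURE WORKS

We determined, up to universal constants, the worst-case error caused by a mean-square Lipschitz constraint on a conditional generator over unit cubes. For 1-Lipschitz targets, the error vanishes when labels or outputs are scalar and $\Lambda\ge1$. Otherwise it decays only as the inverse of the budget.

Two questions remain open. The label distribution in Theorem 3 is concentrated near the syndromes, and we do not know the sharp dependence on $k$ for uniform labels. We have also not determined the sharp error for generators that are Lipschitz separately for every latent value.

## REFERENCES

Anonymous. Improved generalization of cGAN using vicinal estimation. Manuscript under double-blind review.

X. Ding, Y. Wang, Z. Xu, W. J. Welch, and Z. J. Wang. Continuous conditional generative adversarial networks: Novel empirical losses and label input mechanisms. *IEEE TPAMI*, 45(7), 2023.

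I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes. Locally testable codes with constant rate, distance, and locality. *STOC*, 2022.

P. Gopalan, S. Vadhan, and Y. Zhou. Locally testable codes and Cayley graphs. *ITCS*, 2014.

L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM*, 12, 1964.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334, 2006.

S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. *FOCS*, 2005.

H. Lavenant. Harmonic mappings valued in the Wasserstein space. *J. Funct. Anal.*, 277, 2019.

C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

S. Lisini. Characterization of absolutely continuous curves in Wasserstein spaces. *Calc. Var. PDE*, 28, 2007.

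P. Panteleev and G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. *STOC*, 2022.

S. Park, K.-S. Moon, and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

X. Wang, X. Zhou, and Z. Zhang. Curvature bounds for the cost of coherence in conditional optimal transport. arXiv:2610.09738, 2026.

## A PROOF OF THE THEOREMS

### A.1 Proof of Lemma 1

Almost surely, each $\Pi_j$ has infinitely many marks in every nonempty open subset of $[-1,2]^d$, and finitely many points with $\tau$ below any given bound. We work on this event.

Each $f_j^\mu$ is bounded and continuous, and its integral in the last variable is $f_{j-1}^\mu$. By induction, every race has two highest bids, and both are positive. Positivity of $f_j^\mu(\xi_1,\dots,\xi_j)$ gives a point $a$ of the cube with $|\xi_i-a|_\infty\le r_i$ for all $i\le j$. Hence the winners form a branch of $\mathcal T$.

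**Parts (a) and (b).** Condition on $\Pi_1,\dots,\Pi_{j-1}$. By the Poisson mapping theorem, the reciprocals of the positive bids at level $j$ form a homogeneous Poisson process on $(0,\infty)$. Their marks are independent of that process and of each other, with density $f_j^\mu(\xi_{<j},\cdot)/f_{j-1}^\mu(\xi_{<j})$.

The ratio of the first two arrival times is uniform on $(0,1)$. Consequently $M_j$ is standard exponential, and it is conditionally independent of the winner $\xi_j$ and the runner-up $\xi_j'$. By induction, $(\xi_1,\dots,\xi_j)$ has density $f_j^\mu$, and the margins are independent standard exponentials, independent of all winners.

We have $|\xi_j-A(\mu)|_\infty\le r_j$ for every $j\ge0$, where $\xi_0=o$. Linear interpolation shows that the position at height $s$ is within $s$ of $A(\mu)$ in the sup norm. This proves (a).

Since $\mathbb P(M_j<\theta_j)\le\theta_j$,
$$\mathbb ES^2\le4^{-J}+\sum_{j\ge1}r_{j-1}^2\theta_j\le5\theta .$$
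For $s\ge\sqrt\theta\ge r_J$, the same bound gives $\mathbb P(S>s)\le\sum_{j:\,r_{j-1}>s}\theta_j\le4\theta/s$. This proves (b).

**Part (c).** Let $(A_0,A_1)$ be an optimal coupling of $\mu$ and $\nu$, and put $W=W_2(\mu,\nu)$. Run the algorithm on the law $\mu_t$ of $A_t=(1-t)A_0+tA_1$. The functions $f_j^t=f_j^{\mu_t}$ are $C^1$ in $t$. We first show that

$$d_{\mathcal T}(\Phi_\theta(\mu),\Phi_\theta(\nu))\le\int_0^1|\dot S(t)|\,dt.\tag{5}$$

Fix $t_0$. Suppose that the winners below level $j$ are constant near $t_0$. Only finitely many points can then supply the two highest bids at level $j$ near $t_0$. Their bids are $C^1$, so $M_j$ is locally Lipschitz. If $M_j(t_0)>0$, the winner at level $j$ is also locally constant.

If none of $M_1(t_0),\dots,M_J(t_0)$ is zero, it follows that near $t_0$ the output moves along one branch, with Lipschitz height $S$.

Otherwise let $j$ be the first tied level. On a small interval around $t_0$ we have $S>r_j$. Deeper levels then affect neither $S$ nor the output, so $S$ is Lipschitz on this interval. Take $t<t'$ in it. There are two cases.

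- If $\xi_j(t)=\xi_j(t')$, the two outputs are at distance $|S(t)-S(t')|$.
- If not, then $M_j(t'')=0$ for some $t''\in[t,t']$, and so $S(t'')\ge r_{j-1}$. The output at $t''$ lies on both branches. The distance is therefore at most $|S(t)-S(t'')|+|S(t'')-S(t')|$.

In each case the distance is at most $\int_t^{t'}|\dot S|$. Compactness of $[0,1]$ gives (5).

We now estimate $\dot S$. The one-dimensional density $\cos^2(\pi u/2)$ has Fisher information $\pi^2$. Apply Cauchy–Schwarz to $f_j^t=\mathbb E\prod_{i\le j}\phi_i(u_i-A_t)$ and then integrate in $u$. This gives

$$I_j(t):=\int_{\{f_j^t>0\}}\frac{(\partial_tf_j^t)^2}{f_j^t}\le\pi^2W^2\sum_{i\le j}r_i^{-2}\le\tfrac43\pi^2W^2r_j^{-2}.$$

At a fixed $t$, the three highest bids in each race are almost surely distinct. On that event,
$$\dot M_j=(\partial_t\log f_j^t)(\xi_{<j},\xi_j)-(\partial_t\log f_j^t)(\xi_{<j},\xi_j').$$
Given the earlier races, this is a difference of two independent copies of one variable, and it is independent of $M_j$. Hence
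$$\mathbb E[\dot M_j^2\,\mathbf 1_{\{M_j<\theta_j\}}]\le2\theta_jI_j(t).$$

Only levels with $M_j<\theta_j$ can attain the maximum defining $S$. Therefore, for almost every $t$,
$$\mathbb E\dot S(t)^2\le\sum_{j\le J}\frac{r_{j-1}^2}{\theta_j^2}\,2\theta_jI_j(t)\le\frac{32\pi^2}3W^2\sum_{j\ge1}\frac1{\theta_j}\le\frac{121\,W^2}\theta .$$
Squaring (5) and applying Cauchy–Schwarz and Fubini proves (c). ∎

### A.2 Proof of Theorem 1

**Part (b).** Take $d=d_y$, and let $G_\theta(x)$ be the projection onto $\mathcal Y$ of $\mathrm{pos}\,\Phi_\theta(p_r(\cdot|x))$. Lemma 1 gives
$$\mathrm{Lip}(G_\theta)\le33L\sqrt{d_y/\theta},\qquad\|G_\theta(x)-G_0(x)\|_2\le\sqrt{5d_y\theta},$$
where $G_0(x)=A(p_r(\cdot|x))$ is exact. Choose $\theta=d_y(33L/\Lambda)^2$ and use $33\sqrt5<74$.

**Part (a).** Take $d=d_x$. For $u,u'\in[-1,2]^d$, consider the laws of continuous $\mathcal Y$-valued processes satisfying
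$$Y_t\sim p_r(\cdot\,|\,(1-t)u+tu'),\qquad\|Y_t-Y_s\|_2\le L|u-u'|\,|t-s|.$$
This set is nonempty by Lisini's theorem, and its graph in $(u,u')$ is closed. By Kolmogorov's tightness criterion, all these sets lie in one compact set. The Kuratowski–Ryll-Nardzewski selection theorem therefore gives a choice of such a law that is Borel in $(u,u')$.

Given the Poisson processes, the tree has countably many edges. Draw a value at the root from $p_r(\cdot|o)$. Proceeding downwards, draw a path on each edge from the chosen law, conditioned on its value at the upper endpoint. This gives variables $(Y_v)_{v\in\mathcal T}$ such that, conditionally on the Poisson processes,

$$Y_v\sim p_r(\cdot\,|\,\mathrm{pos}\,v),\qquad\|Y_v-Y_{v'}\|_2\le3L\sqrt{d_x}\;d_{\mathcal T}(v,v').\tag{6}$$

The inequality follows by summing along the unique path from $v$ to $v'$.

Set $G_\theta(x)=Y_{\Phi_\theta(\delta_x)}$. By (6) and Lemma 1(c), $\mathrm{Lip}(G_\theta)\le33L\sqrt{d_x/\theta}$. Its law is the vicinal estimate for which $\tilde q_x$ is the law of $\mathrm{pos}\,\Phi_\theta(\delta_x)$. Lemma 1(a) and (b) give the tail bound and the width bound $\sqrt{5d_x\theta}$. The stated choice of $\theta$ and (2) give the error bound.

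Finally, couple $\tilde q_x$ and $\tilde q_{x'}$ by using the same $S$ and the same $U_j$ in Lemma 1(a). The two positions differ by $\lambda(x-x')$ for some $\lambda\in[0,1]$. Mixing optimal couplings shows that $p_g$ is $L$-label Lipschitz.

**Part (c).** In the construction of part (a), let $G_0(x)$ be the limit of $Y$ along the vertices of the winning branch. By (6), the limit exists almost surely and in $L^2$. It has law $p_r(\cdot|x)$ and satisfies $\|G_0(x)-G_\theta(x)\|_2\le3\sqrt{5d_x\theta}$.

In both constructions $G_0$ does not depend on $\theta$. Using the one with $d=k$, we get
$$\omega_{G_0}(h)\le6\sqrt{5k\theta}+33h\sqrt{k/\theta}\quad\text{for every }\theta>0.$$
Take $\theta=h$. ∎

### A.3 Proof of Lemma 2

Join $V_0,V_{1/T},\dots,V_1$ by segments. On a segment of length $\ell$ starting at $u$, the integral of $g$ is at most $\ell(g(u)+\ell)$. With $\Delta_i=\|V_{(i+1)/T}-V_{i/T}\|_2$, Cauchy–Schwarz gives
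$$\mathbb E\,d_g(V_0,V_1)\le\sum_{i<T}\Delta_i\big(\|g(V_{i/T})\|_2+\Delta_i\big).$$
This proves (b). In (a), the function $t\mapsto\|g(V_t)\|_2$ is continuous and $\Delta_i\le\lambda/T$, so we let $T\to\infty$. ∎

### A.4 Proof of Theorem 2

We first record a standard fact, which is used for both targets.

**Lemma 3.** *A family of functions on $\mathbb R^{d_y}$ whose derivatives of each order are uniformly bounded restricts to a bounded subset of $\mathcal H$.*

*Proof.* Multiply each function $f$ by a fixed smooth cutoff equal to one on $\mathcal Y$. Fourier inversion in polar coordinates gives $f(y)=\int f_e(e\cdot y)\,de$ on $\mathcal Y$, where $e$ ranges over the unit sphere and the $f_e$ are uniformly bounded in $C^2(\mathbb R)$.

Cut off $f_e$ smoothly outside $[-\sqrt{d_y},\sqrt{d_y}]$, so that $f_e(t)=\int f_e''(s)(t-s)_+ds$. Average the identity
$$(e\cdot y-s)_+=\lambda^{-1}(\lambda e\cdot y-\lambda s)_+$$
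over $\lambda\in[\lambda_0,2\lambda_0]$. For small $\lambda_0$, the parameters $(v,b)=(\lambda e,-\lambda s)$ lie in the unit $\ell^1$ ball. The Jacobian $\lambda^{d_y}$ is bounded below, so the resulting coefficient $A(v,b)$ is uniformly bounded. ∎

**Admissibility.** Locally, $\zeta$ has a smooth branch, so (3) is smooth. The radial derivative of $\zeta$ has size at most $1$. Its derivative in the unit angular direction has size $\chi(|z|)/(16|z|)\le1/2$. These two derivatives are orthogonal, so $\|D\zeta\|\le1$. Following a branch along a segment and translating both modes shows that the target is 1-label Lipschitz. Lemma 3 gives admissibility.

**A bound on each circle.** Fix $x_3,\dots,x_{d_x}$ and a radius $r\in[1/4,1/2]$. Let $x_\alpha$ be the label with $z(x_\alpha)=re^{i\alpha}$. Put
$$U_\alpha=\mathrm{Re}\big(e^{-i\alpha/2}v(G(x_\alpha))\big),\qquad b=\tfrac1{16},\qquad g(u)=(b-|u|)_+ .$$
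Then $U_{\alpha+2\pi}=-U_\alpha$. Since $|v|\le1$ on $\mathcal Y$,

$$\|U_\alpha-U_{\alpha'}\|_2\le\omega_G(|\alpha-\alpha'|/2)+|\alpha-\alpha'|/2.\tag{7}$$

Direct integration gives $d_g(u,-u)=b^2-g(u)^2\ge b^2-b\,g(u)$.

Let $e(\alpha)=\|g(U_\alpha)\|_2$, and let $\bar e$ be its mean over a period. If $\mathrm{Lip}(G)\le\Lambda$, then Lemma 2(a) on $[\alpha,\alpha+2\pi]$ gives $b^2-b\,e(\alpha)\le\pi(1+\Lambda)\bar e$. Averaging over $\alpha$ yields

$$b^2\le4(1+\Lambda)\,\bar e.\tag{8}$$

**Part (a).** On the support of $p_r(\cdot|x_\alpha)$, we have $|\mathrm{Re}(e^{-i\alpha/2}v(y))|\ge\frac18-\frac1{32}>b$. Since $g$ is 1-Lipschitz, $e(\alpha)\le W_2(p_g(\cdot|x_\alpha),p_r(\cdot|x_\alpha))$. By (8), the mean error on each circle is at least $1/(1024(1+\Lambda))$. The annulus has area $3\pi/16>1/2$, which proves (a).

**Part (b).** For an exact generator, $e\equiv0$. Lemma 2(b) and (7) give $b^2\le T(\omega_G(\pi/T)+\pi/T)^2$. Take $T=\lceil\pi/h\rceil$ and let $h\to0$.

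**Part (c).** Take $r=3/8$. If $|z(x)-z(x_\alpha)|\le1/8$, then $1/4\le|z(x)|\le1/2$, and the argument of $z(x)$ differs from $\alpha$ by at most $\arcsin(1/3)<0.34$. On the support of $p_r(\cdot|x)$ we therefore have
$$|\mathrm{Re}(e^{-i\alpha/2}v(y))|\ge\tfrac18\cos(0.17)-\tfrac1{32}>b.$$
A generator of $\tilde p_r$ thus has $e(\alpha)\le b\sqrt\tau$, and (8) proves (c).

For Table 1, the box has $\tau=0$ because $\sqrt2/12<1/8$. The Gaussian has $\tau=e^{-1/(128\sigma^2)}$. ∎

### A.5 Proof of Theorem 3

We use three published results.

**Good locally testable codes** (Dinur et al., 2022; see also Panteleev & Kalachev, 2022). There is a constant $a\in(0,1)$ such that, for every sufficiently large $k$, there is a matrix $H\in\mathbb F_2^{m\times n}$ with $m\le k$ and $ak\le n\le k$ satisfying the following. Each column has at most $1/a$ ones. The code $\mathcal C=\ker H$ has dimension at least $an$ and minimum distance at least $an$. For every word $y$, the Hamming weight of $Hy$ is at least $a$ times the Hamming distance from $y$ to $\mathcal C$.

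In the construction of Dinur et al., each bit enters boundedly many local tests of bounded size. The block lengths are proportional to $|\mathrm{PSL}_2(q^i)|$ for a fixed $q$. Consecutive lengths therefore have bounded ratio, which gives the statement for all large $k$.

**Edge isoperimetry** (Harper, 1964). A nonempty set $\mathcal A\subset\{0,1\}^n$ has at least $|\mathcal A|\log_2(2^n/|\mathcal A|)$ edges to its complement.

**Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Step 1: the target at syndromes.** Let $\gamma\in\mathcal C$ act on $\mathbb R^n$ by replacing $u_i$ with $1-u_i$ whenever $\gamma_i=1$. These isometries preserve $[0,1]^n$ and fix its center $o$. The orbit of a vertex $y$ is the coset $y\oplus\mathcal C$, whose points are at mutual distance at least $R=\sqrt{an}$.

Regard $\Sigma=\{Hy:y\in\{0,1\}^n\}$ as a subset of $[0,1]^m$. Squared Euclidean distance between binary words equals Hamming distance, so local testability says that

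$$\min_{\gamma\in\mathcal C}|y-\gamma y'|\le a^{-1/2}|Hy-Hy'|.\tag{9}$$

**Step 2: extension to all labels.** Put $r=a\sqrt n/13$ and $K=\sqrt n/r=13/a$. Let $\mathcal N$ be the set of labels within distance $r$ of $\Sigma$. For $x\in\mathcal N$, choose a vertex $y(x)$ with $|x-Hy(x)|\le r$, taking $Hy(x)=x$ when $x\in\Sigma$.

If $x,x'\in\mathcal N$ and $|x-x'|\le2r$, then (9) gives $\gamma_{xx'}\in\mathcal C$ with
$$|y(x)-\gamma_{xx'}y(x')|\le4R/13.$$
This element is unique, because $8R/13<R$. For three labels that are pairwise within $2r$, the points $\gamma_{xx'}\gamma_{x'x''}y(x'')$ and $\gamma_{xx''}y(x'')$ are within $12R/13<R$ of each other. Hence

$$\gamma_{xx'}\gamma_{x'x''}=\gamma_{xx''}.\tag{10}$$

We claim that there is a map $F:\mathcal N\to[0,1]^n$ with $F(x)=y(x)$ on $\Sigma$ and

$$|F(x)-\gamma_{xx'}F(x')|\le K|x-x'|\quad\text{whenever }|x-x'|\le2r.\tag{11}$$

On $\Sigma$, this follows from (9) and the uniqueness of $\gamma_{xx'}$. Suppose that $F$ satisfies (11) on a set $\mathcal D\supset\Sigma$, and take $x\in\mathcal N\setminus\mathcal D$. By (10) and (11), the map
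$$x'\mapsto\gamma_{xx'}F(x')$$
is $K$-Lipschitz on the points of $\mathcal D$ within distance $r$ of $x$. Extend it to $x$ by Kirszbraun's theorem, project the value onto the cube, and call the result $F(x)$.

Then (11) holds for the new pairs with $|x-x'|\le r$. For the other new pairs it is automatic, since the cube has diameter $Kr$. Zorn's lemma proves the claim.

The same diameter bound shows that $\min_\gamma|F(x)-\gamma F(x')|\le K|x-x'|$ for all $x,x'\in\mathcal N$. Define
$$\bar F(x)=o+\big(1-\mathrm{dist}(x,\Sigma)/r\big)_+\,(F(x)-o)$$
on $\mathcal N$, and $\bar F=o$ elsewhere. The cutoff is $1/r$-Lipschitz and $|F-o|\le\sqrt n/2$. Thus, for all labels,

$$\min_{\gamma\in\mathcal C}|\bar F(x)-\gamma\bar F(x')|\le2K|x-x'|.\tag{12}$$

Let $p_x$ be the law of $\gamma\bar F(x)+\eta$. Here $\gamma$ is uniform on $\mathcal C$, and $\eta$ is independent of $\gamma$ with a fixed smooth density supported in the unit ball. By (12), this family is $2K$-label Lipschitz.

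To obtain a target on $\mathcal X$ and $\mathcal Y$, shrink the outputs about $o$ by the factor $2K$. Ignore the additional label coordinates, and append independent uniform output coordinates. The result is admissible by Lemma 3.

A generator for this target gives an $\mathbb R^n$-valued generator for $(p_x)$: fix the extra label coordinates at zero, drop the extra outputs, and undo the shrinking. This multiplies errors and moduli by at most the universal constant $2K$. It therefore suffices to prove the lower bounds for $(p_x)$.

**Step 3: the generator must change modes.** Choose a vertex $y$ and an index $i\in\{1,\dots,n\}$ uniformly and independently. Let $x_t$, $0\le t\le1$, run linearly from $Hy$ to $H(y\oplus e_i)$. This segment has length at most $a^{-1/2}$.

Let $\rho$ be the equal mixture of the law of $x_0$ and the law of $x_t$ with $t$ uniform. Write $\varepsilon(x)$ for the $W_2$ error at $x$, and put $\bar\varepsilon=\int\varepsilon\,d\rho$. Define
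$$g(u)=\big(\mathrm{dist}(u,y\oplus\mathcal C)-R/8\big)_+ .$$

Take $k_0$ so large that $2Ka^{-1/2}+1\le R/8$. By (12), $g$ vanishes on the support of every $p_{x_t}$. Hence, for each $(y,i)$,

$$\|g(G(x_t))\|_2\le\varepsilon(x_t).\tag{13}$$

If $\bar\varepsilon>aR/64$, then (a) holds, since $R\ge a\sqrt k$. So assume that $\bar\varepsilon\le aR/64$. For each latent value $Z$, let
$$\mathcal A_Z=\{y'\in\{0,1\}^n:\ |G(Z,Hy')-y'|\le R/4\}.$$
Each coset contains at most one point of $\mathcal A_Z$. By (13) and Markov's inequality, a uniformly random coset misses $\mathcal A_Z$ with probability at most
$$8\,\mathbb E\,\varepsilon(x_0)/R\le16\bar\varepsilon/R\le a/4.$$
In particular, $\mathbb E|\mathcal A_Z|\ge\frac12\,2^n/|\mathcal C|$.

Since $|\mathcal A_Z|\le2^n/|\mathcal C|$, edge isoperimetry gives at least $an|\mathcal A_Z|$ edges leaving $\mathcal A_Z$. There are $n2^n/|\mathcal C|$ pairs consisting of a coset and a direction. Thus, with probability at least $a/2$ over $(Z,y,i)$, the coset of $y$ contains a point $y^*\in\mathcal A_Z$ with $y^*\oplus e_i\notin\mathcal A_Z$.

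The coset of $y\oplus e_i$ is also uniformly distributed, so it misses $\mathcal A_Z$ with probability at most $a/4$. Therefore, with probability at least $a/4$, there are *distinct* points $y^*,y^{**}\in y\oplus\mathcal C$ such that
$$|G(x_0)-y^*|\le R/4,\qquad|G(x_1)-(y^{**}\oplus e_i)|\le R/4.$$

On this event, $|G(x_1)-y^*|\ge R-1-R/4\ge R/2$. Every path from $G(x_0)$ to $G(x_1)$ then crosses the shell $R/4\le|u-y^*|\le R/2$, on which $g\ge R/8$. It follows that

$$\mathbb E\,d_g(G(x_0),G(x_1))\ge\frac a4\cdot\frac{R^2}{32}\ge\frac{a^3k}{128}.\tag{14}$$

**Step 4: conclusion.** Suppose that $\mathrm{Lip}(G)\le\Lambda$. Apply Lemma 2(a) conditionally on $(y,i)$, use (13), and average. The left side of (14) is then at most $2a^{-1/2}\Lambda\bar\varepsilon$. Hence $\bar\varepsilon\ge a^{7/2}k/(256\Lambda)$, which proves (a).

If $G$ is exact, then $\bar\varepsilon=0$ and (14) applies. Lemma 2(b), with $T=\lceil a^{-1/2}/h\rceil$, gives $a^3k/128\le T\,\omega_G(h)^2$. Letting $h\to0$ proves (b). ∎

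### A.6 Proof of Theorem 4 and Corollary 1

Theorem 1(a) and (b) give $\mathcal E(\Lambda)\le74k/\Lambda$. A generator that ignores the label has error at most $\sqrt k/2$. If $d_x\le d_y$, it samples the target at the center of $\mathcal X$. Otherwise it outputs the center of $\mathcal Y$. This proves the upper bound.

For $k\ge k_0$, both lower bounds follow from Theorem 3. For $2\le k<k_0$, they follow from Theorem 2(a) and (b), after decreasing the universal constant. This proves Theorem 4.

The first assertion of Corollary 1 follows directly from Theorem 2(a). For the second, Theorem 2(a) and (4) give
$$B\gtrsim(1+\Lambda_N)^{-1},\qquad B\gtrsim(1+\Lambda_N)h.$$
Multiplying these inequalities yields $h\lesssim B^2$. The first term of (4) then gives $B\gtrsim B^{-2d_x/3}N^{-1/6}$, which is equivalent to $B\gtrsim N^{-1/(6+4d_x)}$. ∎
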